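# Inheritance of tail limits under sums and semialgebraic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value methods are often applied to a quantity computed from other random variables. This article examines when such a quantity inherits a tail limit from its inputs. The main result concerns independent inputs with tails of Weibull, log-Weibull or Pareto type which satisfy a first-order differential form of the log-Generalised Weibull (log-GW) tail limit. Every semialgebraic function of these inputs has a classical Generalised Pareto (GP) tail limit, unless it has an atom at its upper endpoint. If it is unbounded above, it also satisfies the differential condition, up to tail equivalence. For tails with a definite order of growth in this range, the condition is also necessary, again up to tail equivalence, for the GP limit to survive maxima with all such inputs. The GP limit alone is not inherited even by sums of independent copies: for every set $S$ of positive integers, there is a nearly normal distribution whose $k$-fold convolution has a GP limit exactly when $k\in S$. The log-GW limit, in contrast, always passes to convolution powers.

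**Mathematics Subject Classification (2020):** 60G70, 62G32, 26A12, 14P10

## 1 Introduction

The load on a structure, the loss of a portfolio and the condition number of a random matrix are functions of several random inputs. To estimate their high quantiles, one assumes that the tail of the output is regular. The inputs are often much better understood than the output, so it is natural to ask which assumptions on the inputs justify this.

For a distribution function $F$, let $\bar F:=1-F$, let $U$ be the left-continuous inverse of $1/\bar F$, and put $q:=U\circ\exp$. Write $RV_\alpha$ for the regularly varying functions of index $\alpha$, and $h_\theta(\lambda):=\int_1^\lambda t^{\theta-1}dt$.

The classical assumption is the *GP tail limit*, that is, membership of the max-domain of attraction of an extreme value distribution with some index $\gamma$. For $\gamma>0$, it means $\bar F\in RV_{-1/\gamma}$. For $\gamma=0$ (the Gumbel domain), it means that for some positive function $a$,
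$$\bar F(t+\sigma a(t))/\bar F(t)\to e^{-\sigma}\qquad\forall\sigma>0 \tag{1.1}$$
as $t$ increases to the upper endpoint.

To estimate quantiles exceeded with probability $n^{-\tau}$, $\tau>1$, from $n$ observations, de Valk (2016) introduced the *log-GW tail limit*: $q(\infty)>0$ and, for some real $\theta$ and positive function $g$,
$$\lim_{y\to\infty}\frac{\log q(\lambda y)-\log q(y)}{g(y)}=h_\theta(\lambda)\qquad\forall\lambda>0. \tag{1.2}$$
When $\theta=0$ and $g$ has a finite positive limit, this is the Weibull tail limit. For asymptotic normality of his estimator, de Valk used the differential form
$$q'/q\in RV_{\theta-1}. \tag{1.3}$$
We will see that (1.3) has a second role: it makes the *classical* limit hereditary.

Inheritance of the GP limit has mostly been studied one operation at a time. Regularly varying tails are preserved by sums and products of independent positive variables, and exponential-type tails by sums; see Embrechts and Goldie (1980). For lighter tails, the closest earlier result is the ratio limit theorem of Rootzén (1987) for weighted sums of variables with densities asymptotic to $Kx^\alpha e^{-x^p}$. Balkema et al. (1993) and Asmussen et al. (2017) obtain exact tails of sums under second-order smoothness conditions or for explicit tail forms.

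Nonlinear functions are usually treated by Laplace's method, which requires control of the set of most likely points; see Breitung (1994) and Hashorva et al. (2015). For analytic integrands, degeneracy can be handled by resolution of singularities (Atiyah 1970; Arnold et al. 1988). We borrow that device, but the densities considered here need not even be differentiable.

On the negative side, Leslie (1989) showed that the subexponential class is not closed under convolution. Shimura and Watanabe (2005) and Xu et al. (2015) give counterexamples for convolution roots in related classes. We are not aware of an earlier example with $F$ in the Gumbel domain and $F*F$ outside it.

Section 2 presents the inheritance theorem, and Section 3 a converse. Section 4 describes what happens to sums without (1.3). The proofs are collected in Section 6.

## 2 A regularity condition that is inherited

For $\theta\in[0,1]$, let $\mathcal H_\theta$ consist of the functions $H$ on $[0,\infty)$ with $H(0)=0$ and a positive continuous derivative such that, as $t\to\infty$,
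$$
\begin{aligned}
H'(t)/H(t)&\to\beta\in(0,\infty) &&\text{if }\theta=0 &&\text{(Weibull type)},\\
tH'(t)/H(t)&\to1/\theta &&\text{if }0<\theta<1 &&\text{(log-Weibull type)},\\
H'(t)&\to\beta\in(0,\infty) &&\text{if }\theta=1 &&\text{(Pareto type)}.
\end{aligned}\tag{2.1}
$$

**Definition.** A random variable $X>1$ is *regular with index $\theta$* if $P(X>e^t)=e^{-H(t)}$ for all $t\ge0$, with $H\in\mathcal H_\theta$. A random variable $Z$ has a *regular tail with index $\theta$* if $P(Z>x)\sim P(X>x)$ as $x\to\infty$ for such an $X$.

Since $\log q=H^{-1}$, condition (2.1) is (1.3), supplemented for $\theta\in\{0,1\}$ by convergence of $y^{1-\theta}q'(y)/q(y)$ to a finite positive limit. It involves one derivative only and allows arbitrary slowly varying factors in the hazard rate of a Weibull-type tail. A regular tail has both a log-GW limit with index $\theta$ and a GP limit (Lemma 1 in Subsection 6.1).

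A function is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are rational functions, roots, order statistics, eigenvalues of symmetric matrices, optimal values of polynomial optimisation problems, and all compositions of these.

**Theorem 1.** *Let $X_1,\dots,X_d$ be independent and regular, with indices $\theta_1,\dots,\theta_d$. Let $f:(1,\infty)^d\to\mathbb R$ be semialgebraic, and put $Z:=f(X_1,\dots,X_d)$.*

*(a) If the upper endpoint of $Z$ is infinite, then $Z$ has a regular tail, with an index $\theta\in\{\theta_1,\dots,\theta_d,1\}$. In particular, $Z$ has a log-GW limit with index $\theta$. It also has a GP limit, with $\gamma=0$ if $\theta<1$ and $\gamma>0$ if $\theta=1$.*

*(b) If the upper endpoint of $Z$ is finite and is not an atom, then $Z$ has a GP limit with $\gamma\le0$.*

*Proof.* See Subsection 6.2.

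The function $f$ need not be monotone, homogeneous, continuous or locally bounded. The inputs may be of different types.

**Remark 1.** The restriction to inputs exceeding 1 is a normalisation. Theorem 1 applies to semialgebraic functions of any random vector which is itself a semialgebraic function of independent regular variables. This includes finite mixtures, since an additional Pareto variable can select the component.

For instance, if $X$ is gamma, Weibull or lognormal, then $X$ given $X>1$ and $1/X$ given $X<1$ are both regular. The normal, Student, beta and uniform distributions can be split similarly. Dependent inputs such as multivariate normal or Student vectors are therefore covered too.

For polynomials, we obtain the following.

**Corollary 1.** *Let $X_1,\dots,X_d$ be independent with positive continuous densities $p_i$ on $\mathbb R$. Suppose that for each $i$ and each sign, $p_i(\pm x)\sim e^{-W(x)}$ as $x\to\infty$, with $W'$ continuous and in $RV_{\beta-1}$ for some $\beta>0$. Here $W$ and $\beta$ may depend on $i$ and on the sign. Then every nonconstant polynomial in $X_1,\dots,X_d$ has a GP limit. If the polynomial is unbounded above, its distribution is in the Gumbel domain and has a Weibull tail limit.*

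*Proof.* By Lemma 1(b), $1+|X_i|$ is regular with index 0 given the sign of $X_i$. So Theorem 1 applies by Remark 1, with $\theta\in\{0,1\}$ in case (a). A nonconstant polynomial in the $X_i$ has no atoms. All its moments are finite, which excludes $\theta=1$. ∎

Theorem 1 also supplies the hypothesis needed for estimating very high quantiles when $f$ and the input distributions are unknown.

**Corollary 2.** *In case (a) of Theorem 1, let $F$ be the distribution function of $Z$. Let $\hat q_n$ be the estimator of de Valk (2016, Section 4), computed from $n$ independent copies of $Z$, with its intermediate sequence satisfying $k_2(n)/\log\log n\to\infty$ and $\limsup\log k_2(n)/\log n<1$. Then for every $T>1$,*
$$\sup_{\tau\in[1/T,T]}\left|\frac{\log\bar F(\hat q_n(\tau\log n))}{\log n^{-\tau}}-1\right|\to0\quad a.s.$$

*Proof.* Apply Theorem 4 of de Valk (2016), which gives this conclusion under (1.2), noting that $\log\bar F(q(y))\sim-y$. ∎

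## 3 Necessity of the condition

One might hope to preserve the GP limit under a condition unrelated to the log-GW limit. For tails with a definite order of growth in the range of (2.1), this is already impossible for the maximum of two variables.

**Theorem 2.** *Let $Z$ be a random variable such that $y(t):=-\log P(Z>e^t)$ satisfies one of*
$$\frac{y(t)}t\to\beta\in(0,\infty),\qquad\frac{\log y(t)}{\log t}\to\rho\in(1,\infty),\qquad\frac{\log y(t)}t\to\beta\in(0,\infty). \tag{3.1}$$
*Then the following are equivalent:*

*(i) $\max(Z,Y)$ has a GP limit for every regular $Y$ independent of $Z$;*

*(ii) $Z$ has a regular tail.*

*Proof.* See Subsection 6.3.

The last two conditions in (3.1) are much weaker than a log-GW limit, and (i) asks only for classical limits. Under (3.1), the log-GW limit can thus be derived from stability of the GP limit.

## 4 Sums of independent copies

Without (1.3), the two tail limits behave very differently under addition. Let $F^{*k}$ be the $k$-fold convolution of $F$, and $\phi$ the standard normal density.

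**Theorem 3.** *Let $S$ be any subset of $\mathbb N=\{1,2,\dots\}$, and let $\omega:\mathbb R\to(0,\infty)$ increase to infinity. There is a distribution function $F$ with density proportional to $\phi e^{-B}$, where $B$ is continuous and $0\le B\le\omega$, such that*

*(a) $-\log(1-F^{*k}(x))\sim x^2/(2k)$ for every $k$, so every $F^{*k}$ has a Weibull tail limit;*

*(b) $F^{*k}$ has a GP limit if and only if $k\in S$.*

*Proof.* See Subsection 6.4.

With $S=\{1\}$, the distribution $F$ is in the Gumbel domain, but no sum of two or more independent copies is in any max-domain of attraction. More generally, the existence of GP limits at some levels of aggregation implies nothing about any other level.

For the log-GW limit, the levels are tied together. The next result holds on its entire domain of attraction, including finite endpoints.

**Theorem 4.** *Let $k\ge2$.*

*(a) If $F$ has a log-GW limit with index $\theta$, then so does $F^{*k}$.*

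*(b) If $F^{*k}$ satisfies (1.2) and $1$ is not a limit point of $g(y)$ as $y\to\infty$, then $F$ has a log-GW limit with the same index.*

*(c) There is an $F$ without a log-GW limit for which $F*F$ satisfies (1.2) with $\theta=0$ and $g=1$.*

*Proof.* See Subsection 6.5.

For Weibull tails, (a) is a standard large deviation computation. The exception in (b) and (c) corresponds to the exponential tail.

## 5 Discussion

Theorems 1 and 3 have a common explanation. A large output can arise in several competing ways, and the dominant way may change with the threshold. If two ways are equally likely at some threshold but have different hazard rates, then the excess over that threshold is approximately a proper mixture of exponentials. When this recurs at arbitrarily high thresholds, (1.1) fails.

The GP limit of an input cannot prevent this, because it only compares hazard rates at nearby levels. Condition (2.1) ties the hazard rate to the threshold and the logarithm of the exceedance probability. Equally likely ways then have asymptotically equal hazard rates, however many there are. For this reason, the proof of Theorem 1 does not need to locate the most likely points.

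Theorem 1 has limitations. It gives neither an explicit equivalent of $P(Z>x)$ nor a rate of convergence, and the number of inputs is fixed. It does not cover inputs satisfying (1.3) but not (2.1), such as those with tails lighter than every Weibull tail. Dependence is covered only as in Remark 1.

## 6 Proofs and lemmas

Below, $C$ and $\delta$ denote positive constants whose values may change.

### 6.1 Lemmas

We use the following classical facts (Balkema and de Haan 1972; de Haan and Ferreira 2006, Section 1.2). If (1.1) holds and the endpoint is infinite, then it holds locally uniformly for all real $\sigma$, $a(t)=o(t)$, and
$$\bar F\sim e^{-H}\quad\text{for some }H\in C^1\text{ with }H'\sim1/a. \tag{6.1}$$
Consequently, if $t_n\to\infty$ and $a_n>0$, any pointwise limit of $\bar F(t_n+\sigma a_n)/\bar F(t_n)$ has the form $e^{-c\sigma}$ with $c\in[0,\infty]$.

We call $\rho:=1/\theta\in[1,\infty]$ the *order*, and define
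$$\psi_\rho(y):=\rho y\quad(\rho<\infty),\qquad\psi_\infty(y):=y\log y .$$

**Lemma 1.** *(a) For a $C^1$ function $H$ increasing to infinity, (2.1) is equivalent to*
$$tH'(t)\sim\psi_\rho(H(t)), \tag{6.2}$$
*together with $H(t)/t\to\beta$ if $\rho=1$, or $t^{-1}\log H(t)\to\beta$ if $\rho=\infty$. If $H\in\mathcal H_\theta$, then $\delta\le H'\le C(1+H)$. Moreover, $H'\in RV_{\rho-1}$ if $\rho<\infty$, and $H'\circ\log\in RV_\beta$ if $\rho=\infty$.*

*(b) $X>1$ is regular with index $\theta$ if and only if $\log X$ has a density $e^{-V-\eta}$ with $V\in\mathcal H_\theta$ and $\eta$ continuous on $[0,\infty)$ with a finite limit at infinity.*

*(c) A regular tail with index $\theta$ has a log-GW limit with index $\theta$. It has a GP limit with $\gamma=0$ if $\theta<1$, and with $\gamma=1/\beta$ if $\theta=1$.*

*Proof.* Part (a) follows by integrating (2.1).

For (b), let $H\in\mathcal H_\theta$ and put $V:=H-\log(\psi_\rho(H)/t)$ for large $t$. Then $V'\sim H'$, and $H'e^{-H}\sim e^{-V}$ by (6.2). Extend $V$ to an element of $\mathcal H_\theta$. Conversely, for $V\in\mathcal H_\theta$, the derivative of $-te^{-V}/\psi_\rho(V)$ is asymptotic to $e^{-V}$. The hazard rate of the density $e^{-V-\eta}$ is therefore asymptotic to $V'$.

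For (c), we have $\log q(y)=H^{-1}(y+o(1))$ and $(H^{-1})'\in RV_{\theta-1}$, which give (1.2). If $\theta=1$, the tail is in $RV_{-\beta}$. If $\theta<1$, then $H'\to\infty$ and $H(t+\sigma/H'(t))-H(t)\to\sigma$ locally uniformly by (a). So (1.1) holds with $a(x)=x/H'(\log x)$. ∎

**Lemma 2 (rectilinear preparation).** *Let $E\subset(1,\infty)^d$ and $f:E\to(1,\infty)$ be semialgebraic. Up to a null set, $E$ is a finite disjoint union of open sets, each of which is the image of a diffeomorphism*
$$(z,w)\mapsto x(z,w),\qquad(z,w)\in D\times(0,\infty)^\ell,$$
*with $0\le\ell\le d$ and $D\subset\mathbb R^{d-\ell}$ bounded and open (a point if $\ell=d$). On each of these charts, each of the functions $\log x_1,\dots,\log x_d$, $\log f(x)$ and $\log|\det\partial x/\partial(z,w)|$ is the sum of a linear form in $w$ and a bounded, uniformly continuous remainder $r$ satisfying*
$$|\partial r/\partial w_j|\le Ce^{-\delta w_j},\qquad j=1,\dots,\ell. \tag{6.3}$$

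*Proof.* This is the rectilinear preparation theorem of Cluckers and Miller (2013, Theorem 1.5), without parameters, applied to $f$ and the coordinate functions. That theorem parametrises each piece of dimension $d$ by $(z,v)\in D\times(0,1)^\ell$, where $D$ has compact closure in $(0,1]^{d-\ell}$. Each given function, and the Jacobian, becomes a constant times a monomial in $v$ with rational exponents times a unit.

A unit is a positive analytic function, defined on the closure of the range of a bounded map with rational monomial components, composed with that map. Boundedness makes the exponents of the $v_j$ in these components nonnegative. The substitution $v_j=e^{-w_j}$ now gives the statement. ∎

### 6.2 Proof of Theorem 1

We first prove (a). Apply Lemma 2 to $E=\{f>1\}$. Charts on which $f$ is bounded do not affect the tail, and at least one other chart exists. Fix such a chart in Steps 1–4.

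**Step 1: the density in the chart.** Write
$$u_i:=\log x_i=A_i\cdot w+r_i\quad(1\le i\le d),\qquad L:=\log f=c\cdot w+r .$$
These functions are positive, so $A_i$ and $c$ have nonnegative entries. Also $c\ne0$.

Let $A_0\cdot w$ be the linear part of $-\log|\det\partial(u_1,\dots,u_d)/\partial(z,w)|$. For every $\varepsilon>0$, the function $\exp(-\varepsilon\sum_{i=1}^du_i)$ is integrable over $(0,\infty)^d$. Changing variables gives $A_{0j}+\varepsilon\sum_{i\ge1}A_{ij}>0$ for all $j$. Hence $A_0$ has nonnegative entries, and no column of $(A_{ij})_{0\le i\le d}$ vanishes.

We can therefore treat the Jacobian as an additional input of Pareto type. Write it as a constant times $e^{-u_0}$, with $u_0=A_0\cdot w+r_0\ge0$. Put $V_0(u):=u$, $\rho_0:=1$ and $\beta_0:=1$. For $i\ge1$, let $\rho_i:=1/\theta_i$, take $V_i,\eta_i$ from Lemma 1(b), and let $\beta_i$ be the constant in (2.1) where applicable.

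In the chart, the distribution of $(X_1,\dots,X_d)$ has density $e^{-\Omega-\eta}$, where
$$\Omega:=\sum_{i=0}^dV_i(u_i)\ge\delta|w|-C,\qquad\eta:=\text{const}+\sum_{i=1}^d\eta_i(u_i).$$
The function $\eta$ is bounded. Define
$$T(t):=\int_{L>t}e^{-\Omega-\eta}\,dz\,dw,\qquad\mu(t):=\inf_{L>t}\Omega .$$
Then $\mu(t)\to\infty$.

**Step 2: concentration.** We need a simple observation. Let $0<\varepsilon<1$, let $t$ be large, and suppose that $L>t-\varepsilon$ at some point. Some $j$ has $c_jw_j\ge t/(2\ell)$, so $\partial L/\partial w_j\ge c_j/2$ there and for all larger $w_j$. Using $V_i'\le C(1+V_i)$, we find:

(∗) Increasing this $w_j$ by at most $C\varepsilon$ gives a point with $L>t+\varepsilon$, and multiplies each $1+V_i(u_i)$ by at most $e^{C\varepsilon}$.

Apply (∗) to a point with $L>t$ and $\Omega\le\mu(t)+1$. By uniform continuity, $L>t$ and $\Omega\le e^{C\varepsilon}\mu(t)+C$ at all points of the chart within a distance $\varepsilon'$ of the new point, where $\varepsilon'$ depends only on $\varepsilon$. The volume of this set is bounded below, because the volume of $D\cap\{|\cdot-z|<\varepsilon'/2\}$ is positive and continuous in $z\in\bar D$. In the other direction, for $s\ge0$,
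$$\int_{\Omega\ge s}e^{-\Omega}\le e^{-(1-\varepsilon)s}\int e^{-\varepsilon\Omega},$$
and the last integral is finite. It follows that
$$-\log T(t)\sim\mu(t). \tag{6.4}$$
It also follows that, if $\varepsilon_t\to0$ slowly enough, the set
$$G_t:=\{L>t,\ \Omega\le(1+\varepsilon_t)\mu(t)\}$$
has probability $(1-o(1))T(t)$.

**Step 3: estimates on $G_t$.** Define
$$\rho(j):=\max\{\rho_i:A_{ij}>0\},\qquad\rho:=\min\{\rho(j):c_j>0\},\qquad J:=\{j:\rho(j)=\rho\},$$
and put $\bar u_i:=\sum_{j\in J}A_{ij}w_j$ and $\bar L:=\sum_{j\in J}c_jw_j$. Write $\mu=\mu(t)$ and $\psi=\psi_\rho$. We claim that, uniformly on $G_t$,
$$L=\bar L+o(t),\qquad\sum_{i=0}^dV_i'(u_i)\bar u_i\sim\psi(\mu),\qquad\sum_{i=0}^dV_i'(u_i)=o(\psi(\mu)). \tag{6.5}$$

*Case $\rho<\infty$.* Take $w_j=Ct$ for one $j\in J$ with $c_j>0$, and the other $w_j$ equal to 1. This shows that $\mu\le t^{\rho+o(1)}$. Conversely, $L>t$ forces $w_j\ge\delta t$ for some $j$ with $\rho(j)\ge\rho$. Hence $\mu=t^{\rho+o(1)}$, and on $G_t$,
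$$u_i\le t^{\rho/\rho_i+o(1)},\qquad w_j\le t^{\rho/\rho(j)+o(1)}.$$
The linear parts of $L$ and of the $u_i$ with $\rho_i=\rho$ only involve coordinates with $\rho(j)\ge\rho$. So for some $\kappa\in(0,1)$, we have $L=\bar L+O(t^{1-\kappa})$ and
$$\bar u_i=u_i+O(t^{1-\kappa})\ \ \text{if }\rho_i=\rho,\qquad\bar u_i=0\ \ \text{if }\rho_i>\rho,\qquad\bar u_i\le t^{1+o(1)}\ \ \text{if }\rho_i<\rho .$$

Given a point of $G_t$, replace $w_j$ by 1 for all $j\notin J$, and add $Ct^{1-\kappa}$ to one $w_j$ with $j\in J$ and $c_j>0$. The new point has $L>t$, and hence $\Omega\ge\mu$. At the new point, the terms of $\Omega$ with $\rho_i\ne\rho$ are $o(\mu)$. Those with $\rho_i=\rho$ have changed by at most $t^{\rho-\kappa+o(1)}=o(\mu)$. Therefore, at the original point,
$$\sum_{\rho_i=\rho}V_i(u_i)\sim\mu,\qquad\sum_{\rho_i\ne\rho}V_i(u_i)=o(\mu). \tag{6.6}$$

If $\rho_i=\rho$, then $V_i'(u_i)\le t^{\rho-1+o(1)}$, and (6.2) gives $V_i'(u_i)\bar u_i=\rho V_i(u_i)+o(\mu)$. If $\rho_i\ne\rho$, then $V_i'(u_i)\le C(1+V_i(u_i))=o(\mu)$. Finally, if $\rho_i<\rho$, then
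$$V_i'(u_i)\bar u_i\le t^{\rho-\rho/\rho_i+1+o(1)}=o(\mu).$$
This proves (6.5).

If $\rho=1$, then $\mu=O(t)$, and (6.6) gives $\mu=\sum_{\rho_i=1}\beta_i\bar u_i+o(t)$ on $G_t$. Comparison with points having a single large coordinate yields
$$\frac{\mu(t)}t\to\min_{j\in J,\ c_j>0}\ \frac1{c_j}\sum_{\rho_i=1}\beta_iA_{ij}\in(0,\infty). \tag{6.7}$$

*Case $\rho=\infty$.* Now $L=\bar L+O(1)$. For $\rho_i=\infty$, we have $u_i=\bar u_i+O(1)$ and $\log V_i(u)\sim\beta_iu$. The other $V_i$ grow at most polynomially. Hence
$$\frac{\log\mu(t)}t\to\min_{w\ge0,\ c\cdot w=1}\ \max_{\rho_i=\infty}\beta_iA_i\cdot w\in(0,\infty). \tag{6.8}$$
On $G_t$, it follows that $w_j=O(t)$ for $j\in J$, so every $\bar u_i$ is $O(t)$.

Given a point of $G_t$, replace $w_j$ by $\min(w_j,t)$ for all $j\notin J$. By (6.3), this changes $L$ and the $u_i$ with $\rho_i=\infty$ by $O(e^{-\delta t})$. The terms of $\Omega$ of finite order become $O(t^C)=o(\mu)$. Restoring $L>t$ by (∗), we again obtain (6.6).

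It follows that $\sum_iV_i'(u_i)=O(\mu)=o(\psi(\mu))$. The terms of finite order contribute $o(\mu t)=o(\psi(\mu))$ to $\sum_iV_i'(u_i)\bar u_i$. By (6.2) and (6.6), the other terms contribute
$$(1+o(1))\sum_{\rho_i=\infty}V_i(u_i)\log V_i(u_i)+O(\mu)\sim\mu\log\mu .$$
This proves (6.5) in the second case.

**Step 4: a dilation.** Put $a(t):=t/\psi(\mu(t))$. Fix a real $\sigma\neq0$ and let $\varepsilon:=\sigma/\psi(\mu)$. Multiply the coordinates $w_j$, $j\in J$, by $e^\varepsilon$. This map is a bijection of the chart, and its Jacobian tends to 1.

By (6.3), it changes every remainder by $O(|\varepsilon|)$. So by (6.5), a point of $G_t$ is sent to a point at which $L$ takes the value
$$e^\varepsilon L+o(|\varepsilon|t)>t+(\sigma+o(1))a(t).$$

The change in $u_i$ is $\Delta_i=(e^\varepsilon-1)\bar u_i+O(|\varepsilon|)$. Thus $\Delta_i=o(1+u_i)$ for all $i$. If $\rho_i=\infty$, then even $\Delta_i=o(1)$: either $\bar u_i=0$, or $\rho=\infty$ and $\varepsilon\bar u_i=O(t/\psi(\mu))\to0$.

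Consequently, $\eta$ changes by $o(1)$. By Lemma 1(a) and the uniform convergence theorem for regularly varying functions,
$$V_i(u_i+\Delta_i)-V_i(u_i)=(1+o(1))V_i'(u_i)\Delta_i .$$
Summing and using (6.5), we find that $\Omega$ changes by $\sigma+o(1)$, uniformly on $G_t$. The image of $G_t$ therefore has probability $(e^{-\sigma}+o(1))T(t)$. Since $T$ is nonincreasing and $\sigma$ is arbitrary,
$$\liminf_{t\to\infty}T(t+\sigma a(t))/T(t)\ge e^{-\sigma}\qquad\forall\sigma\in\mathbb R. \tag{6.9}$$

For the reverse inequality, let $\sigma>0$ and $t':=t+\sigma a(t)$. Then $t'\sim t$, and $\mu(t')\sim\mu(t)$ by (6.4) and (6.9). So $a(t')\sim a(t)$. For $0<\sigma'<\sigma$, applying (6.9) at $t'$ gives, eventually,
$$T(t)\ge T(t'-\sigma'a(t'))\ge(e^{\sigma'}-o(1))T(t').$$
Thus $T$ satisfies (1.1).

By (6.1) and (6.4), $T\sim e^{-H}$ with $H\sim\mu$ and $tH'\sim\psi(H)$. By (6.7), (6.8) and Lemma 1(a), we may take $H\in\mathcal H_{1/\rho}$ after changing it on a bounded interval. Note that $\rho\in\{1,\rho_1,\dots,\rho_d\}$.

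**Step 5: summing over the charts.** We now have $P(Z>e^t)\sim\sum_le^{-H_l(t)}$, a finite sum. Let $\rho$ be the smallest order that occurs. Terms of larger order are negligible and can be dropped.

Put $H:=-\log\sum_le^{-H_l}$, so that $H=\min_lH_l+O(1)$. Since $H_l\ge H$ and $xe^{-x}$ and $x^2e^{-x}$ are bounded for $x\ge0$,
$$tH'\sim\sum_le^{-(H_l-H)}\psi_\rho(H_l)\sim\psi_\rho(H).$$
The additional limits in Lemma 1(a) pass to the minimum. Hence $Z$ has a regular tail with index $1/\rho$, and Lemma 1(c) completes the proof of (a).

**Proof of (b).** Let $z^*$ be the endpoint. Then $W:=1/(z^*-Z)$ is almost surely equal to a semialgebraic function of the inputs, and its endpoint is infinite. By (a), $P(W>e^t)\sim e^{-H(t)}$ with $H\in\mathcal H_\theta$.

If $\theta=1$, then $P(Z>z^*-1/x)$ is in $RV_{-\beta}$, which is the GP limit with $\gamma=-1/\beta$. If $\theta<1$, then $Z$ satisfies (1.1) with $a(z^*-e^{-t})=e^{-t}/H'(t)$, as in the proof of Lemma 1(c). ∎

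### 6.3 Proof of Theorem 2

We have $P(\max(Z,Y)>x)\sim P(Z>x)+P(Y>x)$. So (ii) implies (i), by Step 5 above and Lemma 1(c).

Assume (i). Taking $Y$ of Weibull type with a sufficiently large $\beta$, we see that $Z$ itself has a GP limit. In the first case of (3.1), its index must be $\gamma=1/\beta$, and Karamata's representation gives (ii).

In the other two cases, $\gamma=0$. Set $\rho:=\infty$ in the third case. Because $a(x)=o(x)$, the variable $\log\max(Z,1)$ also satisfies (1.1). So $y=H+o(1)$ with $H$ as in (6.1). By Lemma 1(a), it remains to prove (6.2). Suppose instead that, along some $t_n\to\infty$,
$$t_nH'(t_n)/\psi_\rho(H(t_n))\to\kappa\in[0,\infty]\setminus\{1\}.$$

If $\rho<\infty$, pass to a subsequence so sparse that the slopes of the chords between consecutive points $(\log t_n,\log H(t_n))$ tend to $\rho$. This is possible by (3.1). Interpolate these points by a $C^1$ function whose derivative tends to $\rho$. If $\rho=\infty$, do the same with the points $(t_n,\log H(t_n))$ and the slope $\beta$.

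In both cases, we obtain $K\in\mathcal H_{1/\rho}$ with $K(t_n)=H(t_n)$ for large $n$. Then $H'(t_n)/K'(t_n)\to\kappa$. Let $Y$ be regular with $P(Y>e^t)=e^{-K(t)}$. For $\sigma>0$,
$$\frac{P(\log\max(Z,Y)>t_n+\sigma/K'(t_n))}{P(\log\max(Z,Y)>t_n)}\to\frac{e^{-\sigma}+e^{-\kappa\sigma}}2 .$$
This is not of the form $e^{-c\sigma}$, so $\max(Z,Y)$ is not in the Gumbel domain. Its endpoint is infinite and all its moments are finite, so it has no other GP limit. This contradicts (i). ∎

### 6.4 Proof of Theorem 3

If $S=\mathbb N$, take $B=0$. Otherwise, we construct for each $m$ a periodic perturbation which destroys the GP limit of the $m$-fold convolution only. These perturbations are then inserted far apart in the normal tail.

**Step 1: the periodic function.** Fix $m\in\mathbb N$ and put $\alpha:=1/(2m)$. For $1\le k\le m$, define
$$\pi_k(r):=\frac12\min\Big(\frac r{k\alpha},\frac{1-r}{1-k\alpha}\Big)\quad(0\le r\le1),\qquad\pi_k(r):=0\quad(r>1).$$
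Let $R(r):=\int_0^r\pi_1$. On the circle $\mathbb T:=\mathbb R/(2m+1)\mathbb Z$, put
$$b(t):=R(\operatorname{dist}(t,[-1,1])).$$
Then $b$ is even, $0\le b\le1/4$ and $|b'|\le1/2$. It is $C^1$, except at $t=3/2$ when $m=1$.

Consider the minimisers of $\sum_{i=1}^kb(t_i)$ on $\Sigma_t:=\{(t_i)\in\mathbb T^k:\sum t_i=t\}$. We claim:

- If $k\ne m$, there is an $m$-Lipschitz function $v_k$ on $\mathbb T$ such that every minimiser has $b'(t_1)=v_k(t)$.
- If $k=m\ge2$ and $t=m+\frac12$, then every minimiser has $|b'(t_1)|=\frac12$.

For $k>m$, the interval $[-k,k]$ covers $\mathbb T$. So the minimum is 0, all $t_i$ lie in $[-1,1]$, and $v_k=0$.

Now let $k\le m$ and $m\ge2$. At a minimiser, all $b'(t_i)$ have a common value $v$. If $v>0$, then $t_i=1+r_i$ with
$$r_i\in\{2\alpha v,\ 1-2(1-\alpha)v\}.$$
At most one $r_i$ lies in $(\alpha,1)$, since $R$ is strictly concave there. So $r:=\sum r_i$ equals $2k\alpha v$ or $1-2(1-k\alpha)v$. In either case, $t=k+r$ with $r\in(0,1)$, and $v=\pi_k(r)$. By symmetry, $v<0$ implies $t=-k-r$ with $r\in(0,1)$, and $v=-\pi_k(r)$.

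On these two arcs, $v=0$ is impossible. Indeed, $t\notin[-k,k]$ there, so $v=0$ would force $b(t_i)=R(1)$ for some $i$. But $\pm(1+r,1,\dots,1)$ gives the smaller sum $R(r)$.

For $k<m$, the two arcs are disjoint, which proves the first claim. For $k=m$, they coincide, and $\pi_m(1/2)=1/2$ proves the second.

**Step 2: averages over $\Sigma_t$.** For $\lambda\ge0$, let $G_k(\lambda,t)$ be the mean of $\exp(-\lambda\sum b(t_i))$ under the uniform distribution on $\Sigma_t$. Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to this weight. Then $e^{-k\lambda}\le G_k\le1$ and
$$-\partial_t\log G_k=\lambda\langle b'(t_1)\rangle,\qquad|\partial_\lambda\log G_k|\le k, \tag{6.10}$$
apart from the corner when $k=m=1$.

As $\lambda\to\infty$, this measure concentrates, uniformly in $t$, on points at which $\sum b(t_i)$ is nearly minimal. By Step 1 and compactness, for $k\ne m$,
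$$\sup_t|\langle b'(t_1)\rangle-v_k(t)|\to0 . \tag{6.11}$$

For $k=m$ and $t_*:=m+\frac12$, the measure is invariant under $(t_i)\mapsto(-t_i)$. If $m\ge2$, then $b'(t_1)$ therefore converges in distribution to $\pm\frac12$ with equal probabilities. Hence, as $\lambda\to\infty$,
$$\frac{G_m(\lambda,t_*+\sigma/\lambda)}{G_m(\lambda,t_*)}=\big\langle e^{-\lambda(b(t_1+\sigma/\lambda)-b(t_1))}\big\rangle\to\Gamma(\sigma), \tag{6.12}$$
with $\Gamma(\sigma)=\cosh(\sigma/2)$. If $m=1$, direct computation gives (6.12) with $\Gamma(\sigma)=e^{|\sigma|/2}$.

**Step 3: the density.** Let $(m_n)$ be a sequence in $\mathbb N\setminus S$ taking each value in this set infinitely often. A superscript $n$ marks the objects above for $m=m_n$. By (6.11), we can choose $M_n\ge nm_n$ so large that
$$\frac\lambda{M_n}\,\big|\langle(b^n)'(t_1)\rangle-v_k^n(t)\big|\le\frac1n \tag{6.13}$$
for all $t$, all $\lambda\in[0,M_n]$ and all $k\le n$ with $k\ne m_n$.

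Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to 1 near 0. Put
$$\lambda_n(x):=M_n\chi\Big(\frac{x-x_n}{\sqrt{x_n}}\Big),\qquad B(x):=\sum_{n\ge1}\lambda_n(x)\,b^n\Big(\frac{x_nx}{M_n}\Big).$$
Here $x_0:=10$, and the $x_n\ge10x_{n-1}$ are chosen successively. We require $M_n\le\min(\omega(x_n/2),\log x_n)$, which ensures $0\le B\le\omega$. One more requirement follows below.

Let $F$ have density $c_0\phi e^{-B}$. Let $\phi_k$ be the $N(0,k)$ density, and let $N_1,\dots,N_k$ be the deviations of $k$ independent standard normal variables from their mean. The density of $F^{*k}$ is
$$p_k(s)=c_0^k\phi_k(s)\,E\exp\Big(-\sum_{i=1}^kB(s/k+N_i)\Big).$$

Fix $n$ and $k\le n$, and consider $s/k\in[x_n/2,x_{n+1}/2)$. As $x_n\to\infty$ with $M_n$ fixed, the following hold uniformly in $s$ and in the later choices:

- The probability that some $s/k+N_i$ lies in the support of a $\lambda_j$ with $j\ne n$ tends to 0, since these supports are at distance at least $x_n/4$.
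- The differences $\lambda_n(s/k+N_i)-\lambda_n(s/k)$ tend to 0 in probability.
- The law of $(x_n(s/k+N_i)/M_n)_{i<k}$ on $\mathbb T^{k-1}$ tends to the uniform law in total variation, because $(N_i)_{i<k}$ has a density.

Since $G_k^n\ge e^{-kM_n}$, we can choose $x_n$ so large that, for all these $k$ and $s$, the ratio of $p_k(s)$ to
$$\tilde p_k(s):=c_0^k\phi_k(s)\,G_k^n\big(\lambda_n(s/k),\,x_ns/M_n\big)$$
differs from 1 by at most $1/n$. Thus $p_k\sim\tilde p_k$ for every $k$. As $M_n\le\log x_n$, assertion (a) follows. In particular, $\gamma=0$ is the only possible index of a GP limit.

**Step 4: proof of (b).** The function $\tilde p_k$ is continuous and piecewise $C^1$ for large $s$, because $G_k^n(0,\cdot)=1$. By (6.10), $\Lambda:=-(\log\tilde p_k)'$ satisfies
$$\Lambda(s)=\frac sk\Big(1+\frac{\lambda_n(s/k)}{M_n}\langle(b^n)'(t_1)\rangle+o(1)\Big),$$
so eventually
$$s/(3k)\le\Lambda(s)\le2s/k . \tag{6.14}$$

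Let $k\in S$. By (6.13), we may replace $\langle(b^n)'(t_1)\rangle$ by $v_k^n(x_ns/M_n)$. Since $m_n/M_n\to0$, it follows that $\Lambda(s+\sigma/s)\sim\Lambda(s)$ locally uniformly in $\sigma$. Hence
$$\tilde p_k(s+\sigma/\Lambda(s))/\tilde p_k(s)\to e^{-\sigma}.$$
By (6.14), this ratio is at most $e^{-\sigma/6}$ for $\sigma\ge0$. Integration gives (1.1) for $F^{*k}$.

Let $k\notin S$, and take $n\to\infty$ along the indices with $m_n=k$. Choose $s_n=kx_n+O(M_n/x_n)$ such that $x_ns_n/M_n=k+\frac12$ in $\mathbb T$. By (6.12),
$$\tilde p_k(s_n+\sigma/x_n)/\tilde p_k(s_n)\to e^{-\sigma}\Gamma(\sigma).$$
Dominated convergence, justified by (6.14), gives
$$\frac{1-F^{*k}(s_n+\sigma/x_n)}{1-F^{*k}(s_n)}\to\frac{\int_\sigma^\infty e^{-r}\Gamma(r)\,dr}{\int_0^\infty e^{-r}\Gamma(r)\,dr}\qquad\forall\sigma\in\mathbb R .$$
For neither form of $\Gamma$ is this an exponential function on $\mathbb R$. So $F^{*k}$ has no GP limit. ∎

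### 6.5 Proof of Theorem 4

Let $q$ and $q_k$ correspond to $F$ and $F^{*k}$, and put
$$Q(y):=\sup\Big\{\sum_{i=1}^kq(y_i):\ y_i>0,\ \sum_{i=1}^ky_i=y\Big\}.$$
Represent the summands as $q(E_i)$, with $E_i$ independent and standard exponential. The event $\{E_i\ge y_i\ \forall i\}$ has probability $e^{-\sum y_i}$, and $\sum q(E_i)\le Q(\sum E_i)$. Therefore
$$Q(y-1)\le q_k(y)\le Q(y+o(y)).$$
Convergence in (1.2) is locally uniform, so $q_k$ satisfies (1.2) if and only if $Q$ does, with the same $\theta$ and $g$. Moreover,
$$\max\big(q(y-1)-C,\ kq(y/k)\big)\le Q(y)\le kq(y). \tag{6.15}$$

In (a) and (b), it suffices to obtain the same limit along all sequences $y_n\to\infty$ for which $g(y_n)$ tends to some $\xi\in[0,\infty]$. Since $g$ can be taken in $RV_\theta$, we have $\xi=\infty$ if $\theta>0$, and $\xi=0$ if $\theta<0$. If $\xi=\infty$, then $q$ is unbounded, and (6.15) transfers (1.2) along $(y_n)$ in both directions. So assume $\xi<\infty$.

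**(a)** If $\xi>0$, then $\theta=0$ and $q(\lambda y_n)/q(y_n)\to\lambda^\xi$. Hence
$$Q(\lambda y_n)/q(y_n)\to\max(1,k^{1-\xi})\lambda^\xi .$$
If $\xi=0$, put $a_n:=q(y_n)g(y_n)$. Then $(q(\lambda y_n)-q(y_n))/a_n\to h_\theta(\lambda)$, and concavity of $h_\theta$ gives
$$(Q(\lambda y_n)/k-q(y_n))/a_n\to h_\theta(\lambda/k).$$
In both computations, small arguments $y_i$ are controlled by monotonicity of $q$. Thus in all cases,
$$\frac{\log Q(\lambda y_n)-\log Q(y_n)}{g(y_n)}\to k^{-\min(\theta,0)}h_\theta(\lambda).$$

**(b)** Now $Q$ satisfies (1.2), and $\xi\ne1$.

If $\xi<1$, put $\alpha:=\theta+\xi<1$ and $a_n:=Q(y_n)g(y_n)$. Then $(Q(\lambda y_n)-Q(y_n))/a_n\to h_\alpha(\lambda)$. By (6.15), the nondecreasing functions
$$r_n(\lambda):=(kq(\lambda y_n/k)-Q(y_n))/a_n$$
satisfy $\limsup r_n\le h_\alpha$. By the definition of $Q$, there are $\lambda_{1,n},\dots,\lambda_{k,n}>0$ with mean $\lambda$ such that $k^{-1}\sum_ir_n(\lambda_{i,n})\to h_\alpha(\lambda)$. Strict concavity of $h_\alpha$ forces $\lambda_{i,n}\to\lambda$ and $r_n(\lambda_{i,n})\to h_\alpha(\lambda)$. As this holds for every $\lambda$, monotonicity gives $r_n\to h_\alpha$.

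If $\xi>1$, put $r_n(\lambda):=q(\lambda y_n)/Q(y_n)$ instead. By (6.15), $\limsup r_n(\lambda)\le\lambda^\xi$. There are $\lambda_{i,n}>0$ with sum $\lambda$ such that $\sum_ir_n(\lambda_{i,n})\to\lambda^\xi$. Strict superadditivity of $\lambda^\xi$ forces the largest $\lambda_{i,n}$ to tend to $\lambda$, and the corresponding term to tend to $\lambda^\xi$. So $r_n(\lambda)\to\lambda^\xi$.

Thus in all cases,
$$\frac{\log q(\lambda y_n)-\log q(y_n)}{g(y_n)}\to k^{\min(\theta,0)}h_\theta(\lambda).$$

**(c)** For $j\in\mathbb Z$, let $q(y):=y$ on $(4^j,2\cdot4^j]$ and $q(y):=2\cdot4^j$ on $(2\cdot4^j,4^{j+1}]$. The intervals of constancy exclude (1.2).

For $k=2$, we have $Q(y)\le y$. Equality holds on the first kind of interval by letting $y_2\downarrow0$, and on the second by taking $y_1=y_2=y/2$. So $Q(y)=y$, which satisfies (1.2) with $\theta=0$ and $g=1$. ∎
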